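# A Logarithmic Approximation for Budgeted Multicut with No Budget Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *budgeted multicut* problem we are given an undirected graph with edge costs, weighted pairs among $k$ terminals, and a budget. The goal is to separate pairs of maximum total weight by deleting edges within the budget. We give a deterministic polynomial-time $O(\log k)$-approximation algorithm that never exceeds the budget. This answers a question of Engelberg, Könemann, Leonardi and Naor, whose algorithm for general graphs, like its later improvements, may overspend by a logarithmic factor or more. We obtain the same guarantee for the *budgeted sparsest cut* problem.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with edge costs, and let $S\subseteq V$ be a set of $k$ terminals. The *multicut* problem asks for a cheapest set of edges that separates prescribed pairs of terminals. Engelberg et al. [7] introduced its budgeted form, in which the pairs have weights and we must separate as much weight as possible at cost at most $B$. They called it the *weighted budgeted separating multiway cut* (weighted BSMC) problem. One special case is that of disconnecting the most valuable clients from a server.

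An *$(\alpha,\beta)$-approximation* for this problem spends at most $\beta B$ and obtains at least a $1/\alpha$ fraction of the optimum for budget $B$. For general graphs, Theorem 3 of [7] gives an $(\frac{e}{e-1},O(\log^2 n\log\log n))$-approximation. Section 4.4 of that paper asks whether a *uni-criteria* approximation, one with $\beta=1$, can be achieved. The difficulty is that an expensive solution cannot simply be divided into affordable pieces, since part of a cut may separate nothing.

### 1.1 Our Results

We give a deterministic polynomial-time $(O(\log k),1)$-approximation for weighted BSMC in undirected graphs with arbitrary costs and weights. More generally, we obtain an $(O(1+\frac{\log k}{\beta}),\beta)$-approximation for every $\beta\ge1$ (Theorem 2). Both results follow from an $O(\log k)$-approximation for the sparsest cut among the cuts of cost at most $B$ (Theorem 1).

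The algorithm for Theorem 1 gradually learns an unknown optimal cut $A$. At any point it may instead find a sufficiently sparse cut within the budget, and then it stops. It has two stages.

1. We find pairs whose weight is comparable to the weight cut by $A$, and we predict the side of $A$ on which each endpoint lies. The predictions are wrong on a small constant fraction of the weight. They come from a system of paths that $A$ crosses only a constant number of times.
2. We remove all the wrong predictions. If the error is $\sigma$ and a natural minimum cut exceeds the budget, then a single flow accounts for all but $O(\sigma B)$ of the cost of any fractional solution. We use its residual graph to halve the error.

Once no errors remain, a minimum cut between the two predicted sides costs no more than $A$ does.

### 1.2 Related Work

The overspending in [7] is the loss incurred by replacing the graph with a tree. Räcke's distributions over trees [17] reduce this loss to $O(\log n)$. Their terminal versions, due to Charikar et al. [6] and Englert et al. [8], reduce it to $O(\log k)$. The best previous guarantee we know of is therefore a constant fraction of the optimum at cost $O(\log k)\cdot B$. At that cost one can even match the optimum, using algorithms for partial multicut on trees; for unit weights see Golovin et al. [12] and [8, Section 6.4]. We know of no earlier polylogarithmic approximation for general graphs that stays within the budget, or within a constant multiple of it.

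Svitkina and Tardos [18] gave a bi-criteria algorithm for a closely related single-source problem. Anand et al. [2] approximate uniform sparsest cut within a factor logarithmic in the number of edges of the optimal cut, but their output is not held to a budget.

We use several known ideas.

- Lemma 1 is the random-order partition of Călinescu, Karloff and Rabani [3], with the summation over scales of Fakcharoenphol, Rao and Talwar [9].
- Lemma 2 is the round-or-cut method (see Carr et al. [4]).
- Lemma 5 adapts moat growing [1, 11]. Moats with individual lifetimes appear in [16].
- Enumerating the few places where a cut crosses a tree goes back to Karger [14].
- Describing an unknown cut by a few sampled vertices is in the spirit of Feige and Mahdian [10].
- The final greedy step follows Khuller, Moss and Naor [15].

## 2 Preliminaries

The input consists of $G=(V,E)$, costs $c:E\to\mathbb Z^+$, a budget $B\in\mathbb Z^+$, a set $S$ of $k\ge2$ terminals, and a set $D$ of pairs of terminals with weights $w_p\in\mathbb Z^+$. The total weight of a set $Q$ of pairs is denoted by $\|Q\|$.

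A set $X\subseteq V$ *splits* a pair or an edge if it contains exactly one of its ends. We write $c(X)$ for the cost of the edges split by $X$, and $w(X)$ for the weight of the pairs split by $X$. The set $X$ is *feasible* if $c(X)\le B$. If $w(X)>0$, its *sparsity* is $c(X)/w(X)$.

**Problem 1 (Weighted BSMC).** Find $C\subseteq E$ of cost at most $B$ that maximizes the weight of the pairs whose ends lie in different components of $G-C$.

**Problem 2 (Budgeted Sparsest Cut).** Find a feasible set $X$ with $w(X)>0$ of minimum sparsity, if such a set exists.

**Observation 1.** *Suppose that $C\subseteq E$ costs $b\le B$ and separates weight $\Delta>0$. Then some component of $G-C$ is feasible and has sparsity at most $b/\Delta$.*

Indeed, every component is feasible, their costs sum to at most $2b$, and the weights they split sum to $2\Delta$. In particular, the optimum of Problem 2 is unchanged if, as in [7], the denominator counts all pairs disconnected by the boundary of $X$.

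### 2.1 Partitioning by Balls

Each edge $uv$ gives two *arcs*, $(u,v)$ and $(v,u)$. A sum over $(u,v)$ ranges over all arcs. Let $H(j)=\sum_{i=1}^j1/i$, with $H(0)=0$, and let $L=H(k)=O(\log k)$.

Let $q$ be a *quasi-metric* on $V$, meaning that $q\ge0$, $q(v,v)=0$, and $q(u,z)\le q(u,v)+q(v,z)$. A symmetric quasi-metric is a *semimetric*. Put $\mathrm{Ball}(z,t)=\{v:q(v,z)\le t\}$. Given a set of centers $Z\subseteq S$, define

$$N_t(v)=\{z\in Z:q(v,z)\le t\},\qquad h_t(v)=H(|N_t(v)|),$$

$$g_t(u,v)=H(|N_t(u)\cup N_t(v)|)-h_t(u),\qquad \Gamma(t)=\sum_{(u,v)}c(uv)\,g_t(u,v).$$

**Lemma 1.**

(a) *We have $g_t\ge0$, $\;g_t(u,v)-g_t(v,u)=h_t(v)-h_t(u)$, and $\int_0^\infty g_t(u,v)\,dt\le L\,q(u,v)$.*

(b) *Given $t\ge0$, we can compute in polynomial time disjoint sets $P_z\subseteq\mathrm{Ball}(z,t)$, $z\in Z$, that cover $Z$ and satisfy $\sum_z c(P_z)\le2\Gamma(t)$.*

*Proof.* The first two claims of (a) are immediate. The triangle inequality gives $N_t(u)\cup N_t(v)\subseteq N_{t+q(u,v)}(u)$, so $g_t(u,v)\le h_{t+q(u,v)}(u)-h_t(u)$. The third claim follows because $h_t(u)$ is nondecreasing in $t$ and lies in $[0,L]$.

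For (b), order $Z$ at random and assign each vertex $v$ to the first member of $N_t(v)$, if there is one. Consider an edge $uv$ with $m=|N_t(u)\cup N_t(v)|>0$. It is split by some part with probability

$$\frac{m-|N_t(u)|}{m}+\frac{m-|N_t(v)|}{m}\le g_t(u,v)+g_t(v,u),$$

and it is split by at most two parts. Given a prefix of the order, this event is either decided or still has the displayed probability. Hence the method of conditional expectations finds a suitable order. $\square$

We will often choose a radius or a threshold by averaging. In each case the quantity averaged is a step function with polynomially many steps, so the choice can be made by enumeration.

### 2.2 Rounding or Separating

**Lemma 2.** *Let $\mathcal K$ be a nonempty polytope given by explicit rational inequalities. Suppose that a polynomial-time procedure, given a rational $y\in\mathcal K$, either reports success or returns an affine function $\Phi$ with $\Phi(y)>0$. Suppose also that the encoding length of $\Phi$ is polynomially bounded, independently of $y$. Then in polynomial time we either obtain a report of success, or find a convex combination of returned functions that is positive on all of $\mathcal K$.*

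*Proof.* The ellipsoid method decides in oracle-polynomial time whether a polyhedron is empty, given a separation oracle and a bound on the encoding length of each defining inequality [13, Chapter 6]. Run it, answering a query outside $\mathcal K$ by an inequality of $\mathcal K$, and a query inside $\mathcal K$ by the inequality $\Phi\le0$. Stop if the procedure reports success.

Otherwise every query is rejected, and the method declares emptiness after receiving polynomially many functions $\Phi_i$. All the answers are valid for $\{y\in\mathcal K:\Phi_i(y)\le0\text{ for all }i\}$, so this polytope is empty. Thus $\min_{y\in\mathcal K}\max_i\Phi_i(y)>0$, and linear programming duality gives the convex combination. $\square$

## 3 The Budgeted Sparsest Cut Problem

In Subsections 3.1 and 3.2 we are also given an integer $W\ge1$, and we assume that there is a set $A\subseteq V$ with

$$c(A)\le B,\qquad W\le w(A)\le2W. \tag{1}$$

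We fix such a set, which is unknown to the algorithm. Subsection 3.3 removes the assumption. We make no attempt to optimize constants, and set

$$\sigma_0=10^{-7},\qquad \kappa=10/\sigma_0,\qquad K=10^{16}.$$

**Definition 1.** *A set $X$ is* good *if it is feasible, $w(X)>0$, and its sparsity is at most $KLB/W$.*

**Definition 2.** *An* oriented set *is a set $Q\subseteq D$ together with an ordering $(s_p,t_p)$ of the ends of each $p\in Q$. Its* error *is*

$$\mathrm{err}(Q)=\sum_{p\in Q}w_p\big(\mathbf 1[s_p\notin A]+\mathbf 1[t_p\in A]\big).$$

### 3.1 Predicting the Cut with Small Error

**Proposition 1.** *Assume (1). In polynomial time we can find either a good set, or a list of oriented sets that includes a set $Q$ with $\|Q\|\ge10^{-11}W$ and $\mathrm{err}(Q)\le\sigma_0\|Q\|$.*

Let $\mathcal K_1$ be the polytope of semimetrics $d$ on $V$, with values in $[0,1]$, that satisfy

$$\sum_{e\in E}c(e)d(e)\le B,\qquad\sum_{p\in D}w_p\,d(p)\ge W.$$

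It contains the cut semimetric $d_A(u,v)=|\mathbf 1_A(u)-\mathbf 1_A(v)|$. We describe a procedure for Lemma 2, so fix $d\in\mathcal K_1$. Balls in this subsection refer to $d$.

For each pair $p$ with $d(p)>0$, let $r_p$ be the number of the form $8^j$, $j\in\mathbb Z$, such that

$$3\kappa r_p\le d(p)<24\kappa r_p.$$

Each end $s$ of $p$ makes the *request* $(s,r_p)$. A request $(s,r)$ is *light* if there is a feasible set $X$ with

$$\mathrm{Ball}(s,r)\subseteq X\subseteq\mathrm{Ball}(s,\kappa r),$$

and it is *heavy* otherwise. One minimum cut computation decides which. For each heavy request we fix a flow of value $B$ from $\mathrm{Ball}(s,r)$ to $V\setminus\mathrm{Ball}(s,\kappa r)$, with capacities $c$, decomposed into simple paths.

A pair with $d(p)>0$ is *heavy* if both of its requests are heavy, and *light* otherwise.

**Lemma 3.** *If $\sum_{p\text{ light}}w_pd(p)\ge W/2$, then we can find a good set.*

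*Proof.* Apply Lemma 1 with $q=d$ and $Z=S$. For each radius $r$ that occurs in a request, use the partition for a value $t\in[r/4,r/2]$ that minimizes $\Gamma(t)$.

Consider a part $P$ of this partition that contains a terminal $s$ with a light request $(s,r)$. Since $P\subseteq\mathrm{Ball}(s,r)$, it lies in a feasible set of diameter at most $2\kappa r$. Let $X_{r,P}$ be the cheaper of this set and $P$. Then $X_{r,P}$ is feasible and costs at most $c(P)$. It splits every pair $p$ that has $r_p=r$ and an end in $P$, because such a pair has $d(p)\ge3\kappa r$.

The intervals $[r/4,r/2]$ are disjoint, so Lemma 1 gives

$$\sum_{r,P}r\,c(X_{r,P})\le\sum_r8\int_{r/4}^{r/2}\Gamma(t)\,dt\le16LB.$$

On the other hand,

$$\sum_{r,P}r\,w(X_{r,P})\ge\sum_{p\text{ light}}w_pr_p\ge\frac{W}{48\kappa}.$$

Hence one of these sets has sparsity at most $768\kappa LB/W$. $\square$

We next move each heavy request to a nearby *anchor*. The important point is (iii) below: the radii of the anchors sum to a constant, however many scales occur.

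**Lemma 4.** *We can compute a set $Z^*\subseteq S$, positive numbers $r_z,R_z$ for $z\in Z^*$, and an assignment of the heavy requests to $Z^*$, with the following properties.*

(i) *If $(s,r)$ is assigned to $z$, then $d(s,z)\le5r$ and $R_z\ge\kappa r/2$.*

(ii) *If $z\in Z^*$ and $\mathrm{Ball}(z,3r_z)\subseteq X\subseteq\mathrm{Ball}(z,R_z)$, then $c(X)\ge B/12$.*

(iii) $\sum_{z\in Z^*}r_z\le2$.

*Proof.* Some heavy requests will be designated as anchors. An anchor $a=(z_a,r_a)$ has the *region* $\mathrm{Ball}(z_a,3r_a)$, and is unmarked when it is created. Process the heavy requests $(s,r)$ in nondecreasing order of $r$, using the first rule that applies.

1. If an anchor $a$ has $r_a=r$ and $d(s,z_a)\le5r$, assign the request to $a$.
2. Let $\mathcal C$ be the set of unmarked anchors $a$ with $d(s,z_a)\le2r+3r_a$. Since Rule 1 failed, all of them have $r_a\le r/8$. If at least $B/12$ units of the request's flow visit the region of some $a\in\mathcal C$, assign the request to that anchor.
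3. Make $(s,r)$ a new anchor, assign the request to it, and mark all members of $\mathcal C$.

Let $R_a$ be $\kappa/2$ times the largest radius of a request assigned to $a$. We verify (i)–(iii) for the anchors. Property (i) is immediate.

For (ii), let $(s,r)$ be the request that determines $R_a$. If it was assigned by Rule 1 or Rule 3, then $r=r_a$, and $c(X)>B$ because $a$ is heavy. If it was assigned by Rule 2, then $B/12$ units of flow visit $X$ and end outside $\mathrm{Ball}(s,\kappa r)\supseteq\mathrm{Ball}(z_a,R_a)\supseteq X$. Hence $c(X)\ge B/12$.

For (iii), attach to $(V,d)$ a segment of length $d(e)$ between the ends of each edge $e$, and extend $d$ by shortest routes. Distances between vertices do not change. Giving the segment of $e$ density $c(e)$ defines a measure $\mu$ of total mass at most $B$. For the rest of this proof, balls and regions are taken in the extended space. A flow path meets a region only if it visits a vertex of that region.

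Suppose that Rule 3 creates $b=(s,r)$, and let $\mathcal C_b$ be the set of anchors it marks. The region of each $a\in\mathcal C_b$ lies in the region of $b$, since $2r+6r_a\le3r$. By induction, at all times every region lies in the region of an unmarked anchor.

Let $F_b$ be $\mathrm{Ball}(s,2r)$ with the regions of $\mathcal C_b$ removed. Every anchor that was unmarked just before $b$ was created, and whose region meets $\mathrm{Ball}(s,2r)$, belongs to $\mathcal C_b$. So $F_b$ misses all earlier regions, and the sets $F_b$ are pairwise disjoint.

Along a flow path of $b$, the 1-Lipschitz function $d(s,\cdot)$ takes every value in $[r,2r]$. Its values on the region of $a$ lie in an interval of length $6r_a$. The length of the path inside $F_b$ is therefore at least $r-6\sum r_a$, where the sum is over the anchors $a\in\mathcal C_b$ whose regions the path meets. Since Rule 2 failed, each such region is met by less than $B/12$ units of flow. Summing over the paths, weighted by their flow values, gives

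$$Br_b\le\mu(F_b)+\frac B2\sum_{a\in\mathcal C_b}r_a.$$

Each anchor is marked at most once. Summing over $b$ gives $B\sum_br_b\le B+\frac B2\sum_br_b$, which is (iii).

Finally, let $Z^*$ be the set of vertices at which anchors are located. Each $z\in Z^*$ receives the requests of all anchors located there, and takes $(r_z,R_z)$ from one with the largest $R_a$. This preserves (i)–(iii). $\square$

From now on the anchors are the vertices of $Z^*$. A heavy pair has two anchors, one for each of its requests.

**Lemma 5.** *We can compute a collection $\Pi$ of vertex-disjoint paths in the complete graph on $V$, of total length $d(\Pi)\le10^4$, such that the two anchors of each heavy pair lie on the same path.*

*Proof.* We grow a forest $F$ in the complete graph on $V$, and call its components *moats*. Initially $F$ is empty, and each $z\in Z^*$ is the *leader* of the moat $\{z\}$. A moat is *active* if it has a leader. Every active moat $X$ raises a variable $y_X$, initially zero, at unit rate. The *load* of $uv$ is the sum of $y_X$ over the sets $X$ that split $uv$.

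When the load of a pair $uv$ in different moats reaches $d(u,v)$, we add $uv$ to $F$, merging two moats. Simultaneous events are handled one at a time. After each merge we apply two rules in order.

- If the new moat has two leaders, one with the smaller value $R_z$ retires. Its *partner* is the other leader.
- If the new moat has leader $z$ and contains a vertex outside $\mathrm{Ball}(z,R_z)$, then $z$ retires. Its partner is such a vertex.

Since $c(V)=0$, Lemma 4(ii) shows that $\mathrm{Ball}(z,R_z)\ne V$. Hence every leader eventually retires.

After time $3r_z$, a moat led by $z$ contains $\mathrm{Ball}(z,3r_z)$. Indeed, for $v$ outside the moat, the load of $zv$ is at least the elapsed time and at most $d(z,v)$. The moat also lies in $\mathrm{Ball}(z,R_z)$, so it costs at least $B/12$. Loads never exceed lengths, and thus $\sum_Xy_Xc(X)\le B$. It follows that

$$\sum_Xy_X\le\sum_z3r_z+12\le18.$$

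Let $F'$ be the union of the paths in the final forest $F$ between anchors and their partners. Consider a moment with $m$ active moats, and contract all current moats. The path of a retired anchor lies inside one moat. So what remains of $F'$ is a forest formed by at most $m$ paths, and it has at most $2m$ leaves. In any forest, $\sum_v\max(\deg v-2,0)$ is at most the number of leaves. The degrees of the active moats therefore sum to at most $4m$. Each edge of $F'$ has length equal to its load, so

$$d(F')=\sum_Xy_X\deg_{F'}(X)\le4\sum_Xy_X\le72.$$

The component of $F'$ containing an anchor $z$ has length at least $R_z$. To see this, follow partners from $z$ until reaching an anchor $z'$ that retired by the second rule. Then $R_{z'}\ge R_z$, and the partner of $z'$ is at distance more than $R_{z'}$ from it.

The anchors $z,z'$ of a heavy pair $p$ satisfy

$$d(z,z')\le(24\kappa+10)r_p\le50\min(R_z,R_{z'}).$$

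Regard these links $zz'$ as a graph on the components of $F'$, and take a rooted spanning forest of that graph. Charging each chosen link to its child component shows that the chosen links have total length at most $50\,d(F')$. Add them to $F'$, and shortcut an Euler tour of each resulting tree to a path. The total length is at most $2\cdot51\cdot72<10^4$. $\square$

*Proof of Proposition 1.* Given $d\in\mathcal K_1$, the procedure reports success if Lemma 3 applies. Otherwise $\sum_{p\text{ heavy}}w_pd(p)\ge W/2$, and we compute the anchors and $\Pi$. For a heavy pair $p=\{s,s'\}$ with respective anchors $z,z'$, and any semimetric $y$, let $\delta_p(y)=y(s,z)+y(s',z')$. With $\gamma=10^{-5}$, the procedure returns

$$\Phi(y)=\sum_{p\text{ heavy}}w_p\Big(y(p)-\frac{\delta_p(y)}{\sigma_0}\Big)-\gamma W\,y(\Pi).$$

The encoding length of $\Phi$ is polynomially bounded, independently of $d$. Since $\delta_p(d)\le10r_p\le\sigma_0d(p)/3$, we have $\Phi(d)\ge W/3-W/10>0$.

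The procedure also adds sets to our list. For every ordered pair $(I,J)$ of disjoint subpaths of one path of $\Pi$, let $Q(I,J)$ consist of the heavy pairs with one anchor in $I$ and the other in $J$. A subpath may be a single vertex. Orient each of these pairs so that $s_p$ is the end anchored in $I$, and add $Q(I,J)$ to the list.

By Lemma 2, we either find a good set or produce polynomially many functions, one of which has $\Phi(d_A)>0$. Fix this function. Let $h=d_A(\Pi)$ be the number of edges of its path system that $A$ splits. Deleting these edges breaks the paths into subpaths, each of which lies inside or outside $A$. Call $Q(I,J)$ a *class* if $I$ and $J$ are such subpaths of one path, with $I$ inside $A$ and $J$ outside. A path with $j\ge1$ split edges gives at most $(j+1)^2/4\le j^2$ classes, so there are at most $h^2$ classes.

A heavy pair that is in no class has both anchors on the same side of $A$. Then $d_A(p)\le\delta_p(d_A)$, so its contribution to $\Phi(d_A)$ is at most zero. A class $Q$ contributes at most $\|Q\|-\mathrm{err}(Q)/\sigma_0$. Therefore

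$$\gamma Wh<\sum_{\substack{Q\text{ a class}\\ \mathrm{err}(Q)\le\sigma_0\|Q\|}}\|Q\|.$$

In particular a class exists, so $h\ge1$. The inequality $\Phi(d_A)>0$ also gives $\gamma Wh<w(A)\le2W$, so $h<2/\gamma$. Hence some class in the sum has weight at least $\gamma W/h>\gamma^2W/2\ge10^{-11}W$. $\square$

### 3.2 Removing the Errors

In this subsection $Q$ is an oriented set with

$$\omega:=\|Q\|\ge10^{-11}W,\qquad\mathrm{err}(Q)\le\sigma_0\omega. \tag{2}$$

**Proposition 2.** *Assume (1) and (2). Suppose that we are given a rational $\sigma\in(0,\sigma_0]$ and a set $Q_1\subseteq Q$ with $\|Q_1\|\ge\omega/2$ and $\mathrm{err}(Q_1)\le\sigma\omega$. In polynomial time we can find either a good set, or a set $Q_2\subseteq Q$ with $\|Q_2\|\ge\omega/2$ and $\mathrm{err}(Q_2)\le\sigma\omega/2$.*

The set $Q_2$ need not be contained in $Q_1$. This is why losses of weight do not accumulate when the proposition is applied repeatedly.

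Let $\mathcal K_2$ be the polytope of pairs $(x,q)$, where $x\in[0,1]^V$ and $q$ is a quasi-metric with values in $[0,1]$, that satisfy

$$\begin{aligned}
&q(u,v)-q(v,u)=x_v-x_u\qquad\text{for all }u,v\in V,\\
&\textstyle\sum_{(u,v)}c(uv)\,q(u,v)\le B,\\
&\textstyle\sum_{p\in Q}w_p(x_{s_p}+1-x_{t_p})\le\sigma_0\omega,\\
&\textstyle\sum_{p\in Q_1}w_p(x_{s_p}+1-x_{t_p})\le\sigma\omega.
\end{aligned}$$

It contains the point $x^A_v=\mathbf 1[v\notin A]$, $\;q^A(u,v)=\mathbf 1[u\in A,\ v\notin A]$. Thus a small value of $q(u,v)$ says, fractionally, that $u\in A$ implies $v\in A$. Set

$$\tau=10^{-6},\qquad r=\sigma/100.$$

The next lemma finds a constant number of vertices whose sides imply, in this sense, most of the predictions in $Q$.

**Lemma 6.** *Given $(x,q)\in\mathcal K_2$, we can find in polynomial time either a good set, or sets $T\subseteq Q$ and $Z_0,Z_1\subseteq V$ with the following properties.*

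(i) *$\|T\|\ge3\omega/4$, and $|Z_0|,|Z_1|\le4000$.*

(ii) *$x_a\le2\tau$ for all $a\in Z_0$, and $x_b\ge1-2\tau$ for all $b\in Z_1$.*

(iii) *For every $p\in T$ there are $a_p\in Z_0$ and $b_p\in Z_1$ with $q(a_p,s_p)\le2r$ and $q(t_p,b_p)\le2r$.*

*Proof.* Balls in this proof refer to $q$.

*The residual graph.* Let $V_0=\{v:x_v\le4\sigma\}$ and $V_1=\{v:x_v\ge1-4\sigma\}$. By the last constraint of $\mathcal K_2$, the pairs of $Q_1$ with $s_p\in V_0$ and $t_p\in V_1$ have weight at least $\omega/2-\omega/4=\omega/4$. So if a minimum cut between $V_0$ and $V_1$ is feasible, it is good.

Otherwise there is a flow of value $B$ from $V_0$ to $V_1$. Decompose it into paths $P$ with values $f_P$. Let $f(u,v)=-f(v,u)$ be the net flow on the arc $(u,v)$, and let $\rho(u,v)=c(uv)-f(u,v)\ge0$ be its residual capacity.

Suppose that functions $g$ and $\varphi$ satisfy $g(u,v)-g(v,u)=\varphi(v)-\varphi(u)$ on every arc. Telescoping along the flow paths gives

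$$\sum_{(u,v)}c(uv)g(u,v)=\sum_{(u,v)}\rho(u,v)g(u,v)+\sum_Pf_P\big(\varphi(\text{end of }P)-\varphi(\text{start of }P)\big). \tag{3}$$

Taking $g=q$ and $\varphi=x$, we obtain

$$\sum_{(u,v)}\rho(u,v)q(u,v)\le B-(1-8\sigma)B=8\sigma B. \tag{4}$$

Let $\rho^-(Y)$ denote the residual capacity of the arcs entering $Y$. Taking $g(u,v)=\mathbf 1[u\notin Y,\ v\in Y]$ and $\varphi=\mathbf 1_Y$ in (3) gives

$$c(Y)\le\rho^-(Y)\qquad\text{whenever }Y\cap V_1=\emptyset. \tag{5}$$

Consider $U=\{v:x_v\le\theta\}$ for $\theta$ uniform in $[\tau,2\tau]$. An arc $(u,v)$ leaves $U$ with probability at most $q(u,v)/\tau$, since $x_v-x_u\le q(u,v)$. By (4), we can fix $\theta$ so that $\rho^-(V\setminus U)\le8\sigma B/\tau\le B$. The set $U$ contains $V_0$ and misses $V_1$. Applying (3) to $V\setminus U$ and to $U$ gives

$$c(U)=\rho^-(V\setminus U)+B\le2B,\qquad\rho^-(U)=c(U)+B\le3B.$$

Define a measure $\pi$ on $U$ by

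$$\pi(v)=\sum_{u\notin U}\rho(u,v)+\frac1r\sum_u\rho(u,v)q(u,v),$$

where both sums range over the arcs entering $v$. By (4), $\pi(U)\le803B$.

Let $Q^\circ$ consist of the pairs of $Q$ with $x_{s_p}\le\tau$ and $x_{t_p}\ge1-\tau$. The third constraint of $\mathcal K_2$ gives $\|Q\setminus Q^\circ\|\le\sigma_0\omega/\tau=\omega/10$. Every $p\in Q^\circ$ has $s_p\in U$ and $t_p\notin U$. Call a terminal $z\in\{s_p:p\in Q^\circ\}$ *narrow* if $\pi(U\cap\mathrm{Ball}(z,2r))\le B$, and *wide* otherwise.

*Narrow terminals.* For a narrow terminal $z$, consider $Y_z=U\cap\mathrm{Ball}(z,t)$ with $t$ uniform in $[r,2r]$. An arc $(u,v)$ entering $Y_z$ has $v\in U\cap\mathrm{Ball}(z,2r)$, and either $u\notin U$ or $q(v,z)\le t<q(u,z)$. By the triangle inequality, the latter event has probability at most $q(u,v)/r$. Hence

$$\mathbb E\,\rho^-(Y_z)\le\pi(U\cap\mathrm{Ball}(z,2r))\le B.$$

By (5), we can fix a feasible set $Y_z$ with $U\cap\mathrm{Ball}(z,r)\subseteq Y_z\subseteq U$.

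Now apply Lemma 1 with the narrow terminals as centers. By Lemma 1(a), identity (3) applies to $g_t$ and $h_t$. Since $0\le h_t\le L$, it gives

$$\Gamma(t)\le\sum_{(u,v)}\rho(u,v)g_t(u,v)+LB.$$

By Lemma 1(a) and (4), the average of the right side over $t\in[0,r]$ is at most $8\sigma BL/r+LB=801LB$. We thus obtain disjoint sets $P_z\subseteq\mathrm{Ball}(z,r)$ that cover the narrow terminals and satisfy

$$\sum_zc(P_z\cap U)\le\sum_zc(P_z)+c(U)\le1604LB.$$

Let $X_z$ be the cheaper of $P_z\cap U$ and $Y_z$. These sets are feasible, their total cost is at most $1604LB$, and $P_z\cap U\subseteq X_z\subseteq U$. So every pair of $Q^\circ$ with narrow $s_p$ is split by one of them. If these pairs have weight at least $\omega/32$, then some $X_z$ has sparsity at most $32\cdot1604LB/\omega$, and it is good by (2). Otherwise we discard these pairs.

*Wide terminals.* Say that $a\in U$ *covers* $p$ if $q(a,s_p)\le2r$. A vertex drawn from $U$ in proportion to $\pi$ covers any given pair of $Q^\circ$ with wide $s_p$ with probability at least $1/1000$. Form $Z_0$ greedily in at most 4000 steps, each time choosing a vertex of $U$ that covers the most uncovered weight of such pairs. The weight left uncovered is at most $e^{-4}\omega\le\omega/32$, and we discard it. Since $Z_0\subseteq U$, its vertices satisfy (ii).

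*The other side.* The constraints of $\mathcal K_2$ are preserved if we replace $x$ by $1-x$, replace $q(u,v)$ by $q(v,u)$, and reverse every pair. This leaves the pairs in $Q^\circ$ unchanged. Repeating the argument therefore gives either a good set or the set $Z_1$, after discarding a further weight of at most $2\omega/32$.

Let $T$ consist of the pairs of $Q^\circ$ that were never discarded. Then $\|Q\setminus T\|\le\omega/10+4\omega/32<\omega/4$. $\square$

*Proof of Proposition 2.* Given a point of $\mathcal K_2$, apply Lemma 6, and report success if it finds a good set. Otherwise define the affine function

$$\Psi(x,q)=\sum_{a\in Z_0}x_a+\sum_{b\in Z_1}(1-x_b)+\frac1{\sigma\omega}\sum_{p\in T}w_p\big(q(a_p,s_p)+q(t_p,b_p)\big).$$

It is nonnegative on $\mathcal K_2$, and its encoding length is polynomially bounded, independently of the given point. Its value at that point is at most $16000\tau+4r/\sigma=0.056<1/8$.

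Apply Lemma 2 with $\Phi=1/8-\Psi$. Unless a good set is found, we obtain an explicit probability distribution over polynomially many outcomes of Lemma 6 such that

$$\mathbb E\,\Psi(x^A,q^A)<1/8. \tag{6}$$

Let $Q_2=\{p\in Q:\Pr[p\in T]\ge1/2\}$. Then $\frac12\|Q\setminus Q_2\|\le\mathbb E\|Q\setminus T\|\le\omega/4$, so $\|Q_2\|\ge\omega/2$.

Call an outcome *correct* if $Z_0\subseteq A$ and $Z_1\cap A=\emptyset$. An incorrect outcome has $\Psi(x^A,q^A)\ge1$, so by (6) the incorrect outcomes have total probability less than $1/8$. Consequently, for each $p\in Q_2$, the outcome is correct and has $p\in T$ with probability at least $3/8$.

In a correct outcome, $q^A(a_p,s_p)=\mathbf 1[s_p\notin A]$ and $q^A(t_p,b_p)=\mathbf 1[t_p\in A]$. Hence $\mathrm{err}(T)=\sigma\omega\,\Psi(x^A,q^A)$ in such an outcome. It follows that

$$\tfrac38\,\mathrm{err}(Q_2)\le\mathbb E\big[\mathrm{err}(T)\cdot\mathbf 1[\text{correct}]\big]\le\sigma\omega/8,$$

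and so $\mathrm{err}(Q_2)\le\sigma\omega/3$. $\square$

### 3.3 The Approximation Algorithm

**Algorithm *SPARSE*$(B,W)$:** Compute the list of Proposition 1. For each listed set $Q$ of weight $\omega\ge10^{-11}W$, start with $Q_1=Q$ and $\sigma=\sigma_0$. While $\sigma\omega\ge1$, apply Proposition 2, replace $Q_1$ by $Q_2$, and halve $\sigma$. Then compute a minimum cut between $\{s_p:p\in Q_1\}$ and $\{t_p:p\in Q_1\}$. Abandon any branch in which a polytope is empty or these two sets intersect. Output the first good set found.

Each loop has $O(\log(2\|D\|))$ iterations. The running times in Subsections 3.1 and 3.2 do not depend on the assumptions about $A$, so the algorithm runs in polynomial time on every input.

**Theorem 1.** *There is a deterministic polynomial-time $O(\log k)$-approximation algorithm for Budgeted Sparsest Cut in undirected graphs. Its output costs at most $B$.*

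*Proof.* We first show that *SPARSE* finds a good set whenever (1) holds. Unless it has already found one, it reaches a listed set $Q$ satisfying (2). By Proposition 2, the loop for $Q$ either finds a good set, or ends with $\|Q_1\|\ge\omega/2$ and $\mathrm{err}(Q_1)<1$. In the latter case the error is zero, since it is an integer. Thus $A$ contains every $s_p$ and no $t_p$ with $p\in Q_1$. The final minimum cut therefore costs at most $c(A)\le B$ and splits weight at least $\omega/2$, so it is good.

Now let $A$ be an optimal solution of Problem 2. If $c(A)=0$, then some component of $G$ is optimal, and we check the components first. Otherwise, run *SPARSE*$(B',W)$ for all values $B'=\min(2^i,B)$ and $W=2^j\le\|D\|$ with integers $i,j\ge0$, and return the sparsest set found. Every such set costs at most $B$. One of the runs has $c(A)\le B'\le2c(A)$ and $W\le w(A)\le2W$. That run returns a set of sparsity at most

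$$KL\,\frac{B'}{W}\le4KL\,\frac{c(A)}{w(A)}.\qquad\square$$

## 4 Weighted Budgeted Separating Multiway Cut

### 4.1 General Graphs

Let $\alpha=4KL=O(\log k)$ be the ratio in Theorem 1, and let $\beta\ge1$ be rational.

**Algorithm *GR-CUT*$(\beta)$:** Construct sets $X_1,X_2,\dots$ as follows. As long as some remaining pair has a minimum cut of cost at most $B$, apply Theorem 1 to the graph $G$, the remaining pairs, and the budget $B$. Append the resulting set to the sequence, and remove the pairs it splits. When this process ends, let $m$ be the largest index with $\sum_{i\le m}c(X_i)\le\beta B$. Output the better of two solutions: the union of the boundaries of $X_1,\dots,X_m$, and the boundary of $X_{m+1}$, if that set exists.

**Theorem 2.** *Algorithm GR-CUT$(\beta)$ is a deterministic polynomial-time $(O(1+\frac{\log k}{\beta}),\beta)$-approximation for weighted BSMC in undirected graphs. In particular, GR-CUT$(1)$ is an $O(\log k)$-approximation that does not exceed the budget.*

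*Proof.* Each iteration removes at least one pair, so the running time is polynomial. Both candidate solutions cost at most $\beta B$.

Let $OPT$ be the optimal value for budget $B$. Let $v_i$ be the weight of the pairs split by at least one of $X_1,\dots,X_i$, and let $\Delta_i=\max(OPT-v_i,0)$. If $\Delta_i>0$, an optimal solution separates remaining pairs of weight at least $\Delta_i$. By Observation 1, some feasible set has sparsity at most $B/\Delta_i$ with respect to the remaining pairs. Hence $X_{i+1}$ exists, and

$$v_{i+1}-v_i\ge\frac{c(X_{i+1})}{\alpha B}\,\Delta_i.$$

By induction,

$$\Delta_i\le OPT\cdot\exp\Big(-\frac1{\alpha B}\sum_{j\le i}c(X_j)\Big). \tag{7}$$

If $X_{m+1}$ does not exist, then $\Delta_m=0$, and the first candidate has value at least $OPT$. Otherwise $\sum_{j\le m+1}c(X_j)>\beta B$, and (7) gives

$$v_m+w(X_{m+1})\ge v_{m+1}\ge(1-e^{-\beta/\alpha})\,OPT\ge\frac{OPT}{1+\alpha/\beta}.$$

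The better candidate obtains at least half of this value. $\square$

### 4.2 Further Discussion

If $X_{m+1}$ exists, it is feasible, so $\sum_{j\le m}c(X_j)>(\beta-1)B$. By (7), the output therefore always has value at least $(1-e^{-(\beta-1)/\alpha})\,OPT$. Taking $\beta=\alpha+1$ gives an $(\frac e{e-1},O(\log k))$-approximation. Thus *GR-CUT* also recovers the guarantee of [7], with the improved budget factor that follows from [6, 8].

We do not prove that the ratio $O(\log k)$ is optimal. By Theorem 1 of [7], weighted BSMC is at least as hard to approximate as sparsest cut with general demands, up to a constant factor. That problem has an $O(\sqrt{\log n})$-approximation [5]. We leave open whether this ratio can be achieved under a hard budget.
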